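# The Cost of Creating a Pure Equilibrium in Concurrent Mean-Payoff Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *equilibrium design*, a principal attaches subsidies to the states of a concurrent mean-payoff game in order to obtain a desirable pure Nash equilibrium. We determine the worst-case budget for the most modest such goal: that some equilibrium exists. For a game with $n$ states, $N$ players and total absolute weight $\|w\|$, a budget of $(1+o(1))(2n)^{2/3}\|w\|+Nn$ always suffices, and a scheme within this budget can be computed in polynomial time. The term $Nn$ pays only for rounding to integers. We construct $n$-player games with arbitrarily large weights that require $(1-o(1))(2n)^{2/3}\|w\|$, so the exponent and the leading constant are both optimal. The same family of games refutes the bound on the optimum budget stated by Gutierrez, Najib, Perelli and Wooldridge (CONCUR 2019), already for non-negative weights and the trivial specification. For large weights, we also determine the joint dependence on $N$ and $n$ up to a logarithmic factor.

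## 1 Introduction

A concurrent system with self-interested components can be modelled as a game, and its behaviour predicted from the Nash equilibria of that game. When the components move simultaneously and maximise their mean payoffs, there may be no prediction to make, since the game need not have an equilibrium in pure strategies [12].

Gutierrez, Najib, Perelli and Wooldridge [8, 9] introduced *equilibrium design* to deal with missing or undesirable equilibria. A principal distributes a budget over player/state pairs so that a temporal logic goal holds on some equilibrium (Weak Implementation), or on all equilibria, of which there must be at least one (Strong Implementation). Their work concerns the complexity of deciding whether a budget suffices and of computing the least one that does. This paper asks how large that least budget can be.

The cost of a subsidy scheme is the sum of its entries, so we compare it with the sum $\|w\|$ of the absolute values of the weights already in the game. In a game with $n$ states, the principal can make every player indifferent for $n\|w\|$. For weak implementation of any goal that is not settled by the initial state, this is optimal up to a constant factor. The remaining question, which underlies every instance of either problem, is what it costs to have an equilibrium at all. We call this the *repair cost*.

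We show that, apart from rounding, the worst-case repair cost is asymptotically $(2n)^{2/3}\|w\|$. The lower bound comes from a token moving around a ring, where each player is rewarded at a single state. The upper bound holds in every arena and rests on a theorem about cycles in directed graphs of large girth. The ring games also show that the upper bound on the optimum budget in [8, Section 6.1] fails by a factor $\Omega(\sqrt n)$. The main bounds are collected in Table 1.

| Goal | Lower bound | Upper bound |
|---|---|---|
| An equilibrium exists; any number of players | $(1-o(1))(2n)^{2/3}$ (Cor. 8) | $(1+o(1))(2n)^{2/3}$ (Thm. 13) |
| An equilibrium exists; $N$ players, $m=\min\{N,n^{2/3}\}$ | $\Omega(m/\log m)$ (Thm. 15) | $O(m)$ (Prop. 3, Thm. 13) |
| Weak implementation, when feasible, of a fixed LTL formula not settled by the first letter | $\Omega(n)$ (Prop. 17) | $n$ (Prop. 3) |

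**Table 1.** Worst-case ratio of the optimum budget to $\|w\|$, over games with $n$ states and $\|w\|\ge Nn^{2/3}$.

## 2 Preliminaries

We use the model of [8].

**Games.** An *arena* has $N$ players, a finite set of actions, a set $\mathrm{St}$ of $n\ge2$ states, and an initial state. A transition function $\mathsf{tr}$ maps a state and an action profile to the next state. States are labelled with sets of atomic propositions, over which LTL formulae have their usual meaning. A *game* $\mathcal G$ adds a weight function $w_i:\mathrm{St}\to\mathbb Z$ for each player $i$. The payoff of $i$ on a path $s_0s_1\cdots$ is $\liminf_k\frac1k\sum_{j<k}w_i(s_j)$. We write
$$\|w\|=\sum_i\sum_s|w_i(s)|.$$

**Nash equilibrium.** Strategies are deterministic finite-state transducers that read the action profiles played. A strategy profile is a *Nash equilibrium* if no player can increase its payoff by changing its own strategy. In particular, all equilibria in this paper are pure.

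**Subsidy schemes.** A *subsidy scheme* $\kappa$ consists of a function $\kappa_i:\mathrm{St}\to\mathbb N$ for each player, and $\mathsf{cost}(\kappa)=\sum_i\sum_s\kappa_i(s)$. The game $(\mathcal G,\kappa)$ has weights $w_i+\kappa_i$.

**State graphs.** The *state graph* has the reachable states as vertices, and an edge $(u,v)$ whenever some action profile leads from $u$ to $v$. The length of a walk is its number of edges, and $\mathrm{dist}(u,v)$ is the least length of a walk from $u$ to $v$. Cycles are always simple, and the *girth* is the length of a shortest cycle. For a function $f$ on states and a set or cycle $U$, let $f(U)=\sum_{s\in U}f(s)$. A cycle $C$ is *optimal* for $f$ if its *mean* $f(C)/|C|$ is maximal among all cycles.

## 3 From Equilibrium Design to Equilibrium Repair

We first define the quantity to be bounded.

**Definition 1.** Let $\mathsf{opt}(\mathcal G,\varphi)$ be the least cost of a scheme $\kappa$ such that the outcome of some Nash equilibrium of $(\mathcal G,\kappa)$ satisfies $\varphi$. The *repair cost* of $\mathcal G$ is $\mathsf{opt}(\mathcal G)=\mathsf{opt}(\mathcal G,\top)$.

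The repair cost is the answer to both optimisation problems of [8], Opt-WI and Opt-SI, when $\varphi=\top$. It is a lower bound on both answers for every $\varphi$.

Call a cycle *unanimous* if it is optimal for the weight function of every player.

**Lemma 2.** *A game with a unanimous cycle has a Nash equilibrium.*

*Proof.* A finite walk decomposes into cycles and at most $n$ further states. Hence no path pays a player more than that player's maximal cycle mean. A profile that moves to the unanimous cycle and repeats it attains this maximum for everyone. ∎

Two elementary bounds serve as a baseline.

**Proposition 3.** *(a) If some path from the initial state satisfies the LTL formula $\varphi$, then $\mathsf{opt}(\mathcal G,\varphi)\le n\|w\|$. (b) Every game satisfies $\mathsf{opt}(\mathcal G)\le N\|w\|$.*

*Proof.* For (a), raise each $w_i$ to the constant $\max\{0,\max_s w_i(s)\}$, at a total cost of at most $n\|w\|$. Every profile is now an equilibrium. Some ultimately periodic path satisfies $\varphi$, and it is the outcome of a profile.

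For (b), raise each $w_i$ to the common function $s\mapsto\max\{0,\max_j w_j(s)\}$, at a total cost of at most $N\|w\|$. An optimal cycle for this function is unanimous. ∎

## 4 Equilibrium Repair: Lower Bound

In this section, we study arenas in which the principal has no choice but to create a unanimous cycle. Each move is a round of generalised matching pennies.

**Definition 4.** For $2\le d<n$, the arena $\mathrm{Ring}(n,d)$ has states $\mathbb Z_n$, actions $\{0,\dots,d-1\}$, and transitions
$$\mathsf{tr}(s,\vec a)=s+1+\Big(\sum_i a_i\bmod d\Big).$$

**Lemma 5.** *A game on $\mathrm{Ring}(n,d)$ that has a Nash equilibrium has a unanimous cycle.*

*Proof.* By simulating the other players' transducers, a player can choose the length of every step, and so can reach and repeat any cycle. An equilibrium outcome therefore gives each player its maximal cycle mean. This outcome is ultimately periodic, and its period decomposes into cycles. For each player, none of these cycles exceeds the maximal mean, while their length-weighted average attains it. So each of them is unanimous. ∎

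A *window* is a set of $d$ consecutive states, and a set $U\subseteq\mathbb Z_n$ is *dense* if it meets every window. The states of a cycle form a dense set, because no step jumps over a window. Conversely, a dense set visited in cyclic order is a cycle. We may therefore work with dense sets in place of cycles. Each has at least $n/d$ elements, and hence at least two.

A window is *thin* for $U$ if it contains exactly one state of $U$. Let $\tau(U)$ be the largest number of pairwise disjoint thin windows. Each thin window has $d-1$ states outside $U$, so
$$\tau(U)\le\frac{n-|U|}{d-1}.\tag{1}$$

The next lemma gives two reasons why the mean of an optimal cycle must be high. A missing state can always be inserted. Also, a cycle with few thin windows splits into two cycles once a few states are added.

**Lemma 6.** *Let $f:\mathbb Z_n\to\mathbb R_{\ge0}$, and let $U$ be a dense set whose mean $\lambda$ is maximal among dense sets. Then*

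- *(a) $f(t)\le\lambda$ for every $t\notin U$;*
- *(b) $f(t)\le(\tau(U)+2)\lambda$ for every $t\in\mathbb Z_n$.*

*Proof.* Part (a) holds because $U\cup\{t\}$ is dense.

For (b), the thin windows that avoid $t$ are intervals of the line $\mathbb Z_n\setminus\{t\}$. Repeatedly take the earliest-ending interval not yet hit, and select its last state. The intervals taken are disjoint, so at most $\tau(U)$ states are selected.

Let $M$ consist of these states and $t$. This is at most $n-|U|+1<n$ states, so we can add one more, if needed, to make $|U|+|M|$ even. Then $|M|\le\tau(U)+2$, and every window contains at least two elements of the multiset $U+M$.

List this multiset in cyclic order and colour its elements alternately with two colours. Two copies of a state get different colours, and every window contains both colours. The colour classes $U_1,U_2$ are thus dense sets, and
$$f(U)+f(M)=f(U_1)+f(U_2)\le\lambda(|U|+|M|).$$
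Since $f(U)=\lambda|U|$, we obtain $f(t)\le f(M)\le\lambda|M|$. ∎

For an integer $W\ge1$, let $\mathcal G(n,d,W)$ be the game on $\mathrm{Ring}(n,d)$ with one player for each state. Player $t$ has weight $W$ at state $t$ and weight $0$ elsewhere, so $\|w\|=nW$.

**Theorem 7.** *For all $2\le d<n$ and $W\ge1$,*
$$\frac{\mathsf{opt}(\mathcal G(n,d,W))}{\|w\|}\ \ge\ \min\Big\{\Big(1-\frac1d\Big)\frac nd,\ \ 2\Big(1-\frac1d\Big)^2\sqrt{nd}-2d\Big\}.$$
*The bound also holds if non-negative real subsidies are allowed.*

*Proof.* Suppose that $\kappa$ creates an equilibrium. By Lemma 5, some dense set $U$ is optimal for every $w_t+\kappa_t$. Let $c=|U|$, and let $\lambda_t$ be the mean of $w_t+\kappa_t$ on $U$. Then $\kappa_t(U)=c\lambda_t-w_t(U)$. By Lemma 6, this is at least $cW$ if $t\notin U$, and at least $cW/(\tau(U)+2)-W$ if $t\in U$.

If $c\le n-n/d$, count only the players outside $U$. As $c\ge n/d$,
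$$\frac{\mathsf{cost}(\kappa)}{\|w\|}\ge\frac{c(n-c)}n\ge\Big(1-\frac1d\Big)\frac nd.$$

Otherwise, count all players. By (1) and the inequality of arithmetic and geometric means,
$$\frac{\mathsf{cost}(\kappa)}{\|w\|}\ge\frac cn\Big(n-c+\frac{c(d-1)}{n-c+2(d-1)}-1\Big)\ge\frac{2c}n\sqrt{c(d-1)}-2d.$$
Substituting $c>(1-1/d)n$ gives the second term of the minimum. ∎

The two terms balance when $d$ is about $(n/4)^{1/3}$.

**Corollary 8.** *For $n\ge5$, $d=\lceil(n/4)^{1/3}\rceil$ and every $W\ge1$,*
$$\mathsf{opt}(\mathcal G(n,d,W))\ge\big((2n)^{2/3}-O(n^{1/3})\big)\|w\|.$$

A proposition in [8, Section 6.1] bounds the optimum budget by $\sum_i z_i(n-1)$, where $z_i$ is the largest payoff that player $i$ can obtain by deviating. Two actions per player are enough to refute it.

**Corollary 9.** *For $n\ge72$ and every $W\ge1$, the repair cost of $\mathcal G(n,2,W)$ is strictly greater than $(\sqrt{n/8}-2)\sum_i z_i(n-1)$.*

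*Proof.* Every cycle has at least $n/2$ states, so no path pays any player more than $2W/n$. Hence $\sum_i z_i(n-1)<2\|w\|$. By Theorem 7, the repair cost is at least $(\sqrt{n/2}-4)\|w\|$. ∎

This does not affect the complexity upper bounds for Opt-WI in [8]. They only need a bound with polynomially many bits, which Proposition 3(a) supplies.

## 5 Equilibrium Repair: Upper Bound

We now show that no arena is asymptotically worse than the ring. The first step is to price a given cycle, using the residual graphs and potentials familiar from inverse optimisation [1].

**Definition 10.** Let $C$ be a cycle of a directed graph. The *residual graph* of $C$ has two nodes $s^{\rm in},s^{\rm out}$ for each vertex $s$, and the following arcs:

- a *state arc* $s^{\rm in}\to s^{\rm out}$ for each vertex $s$;
- an arc $u^{\rm out}\to v^{\rm in}$ for each edge $(u,v)$;
- a *reverse arc* $v^{\rm in}\to u^{\rm out}$ for each edge $(u,v)$ of $C$.

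The *size* of a cycle in this graph is its number of state arcs. Let $r_C(t)$ be the least size of such a cycle through the state arc of $t$. If there is none, we take $1/r_C(t)=0$.

**Lemma 11.** *Let $C$ be a cycle of the state graph, let $f:\mathrm{St}\to\mathbb N$, and put $\lambda=\lceil\sum_t f(t)/r_C(t)\rceil$. In polynomial time one can find non-negative integer subsidies, of total cost at most $\lambda|C|$, whose addition to $f$ makes $C$ optimal.*

*Proof.* Give the state arc of $s$ the weight $f(s)-\lambda$, and all other arcs weight $0$. Consider a residual cycle, and let $M$ be the set of vertices whose state arcs it uses. Then $r_C(t)\le|M|$ for $t\in M$, so
$$f(M)\le|M|\sum_{t\in M}\frac{f(t)}{r_C(t)}\le\lambda|M|.$$
Thus no residual cycle has positive weight. The Bellman–Ford algorithm gives an integer potential $p$ that increases along every arc by at least the weight of that arc.

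Give each $s\in C$ the subsidy $p(s^{\rm out})-p(s^{\rm in})-f(s)+\lambda\ge0$, and call the new weights $f'$. Then

- $f'(s)-\lambda\le p(s^{\rm out})-p(s^{\rm in})$ for every vertex $s$, with equality on $C$;
- $p(u^{\rm out})\le p(v^{\rm in})$ for every edge $(u,v)$, with equality on $C$ because of the reverse arcs.

Summing around a cycle shows that its $f'$-mean is at most $\lambda$, with equality for $C$. The cost is $\lambda|C|-f(C)$. ∎

It remains to choose $C$ so that little weight lies on small residual cycles. This is our main technical result.

**Theorem 12.** *Let a directed graph have $n$ vertices, finite girth $g\ge100$, and non-negative rational vertex weights $\rho$. In polynomial time one can find a cycle $C$ with*
$$\sum_t\frac{\rho(t)}{r_C(t)}\le\Big(\frac2{\sqrt g}+O\Big(\frac{\log^3n}g\Big)\Big)\sum_t\rho(t).$$

*Proof sketch.* Let $R=\lceil\sqrt g\,\rceil$, and proceed as follows.

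1. Take a shortest cycle and mark $R$ consecutive vertices on it.
2. Leave the edges near the marked vertices unchanged.
3. Replace every other edge by nested detours, until little weight remains that a short detour could insert. Allow deeper nesting further from the marked vertices.

The limits on nesting preserve the following property of the shortest cycle: a detour that bypasses $\ell$ marked vertices has at least $\ell$ vertices of its own. Consequently, a residual cycle either has size at least $R$, or is a single detour between consecutive vertices of $C$. The first kind contributes at most a $1/R$ fraction of the total weight. For a suitable position of the marked vertices, the second kind contributes a fraction $(R+O(\log^3n))/g$. The full proof is in Appendix A. ∎

**Theorem 13.** *Every game with $n$ states and $N$ players satisfies*
$$\mathsf{opt}(\mathcal G)\le\big((2n)^{2/3}+O(n^{1/3}\log^3n)\big)\|w\|+Nn.$$
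*A scheme within this budget can be computed in polynomial time from the state graph and the weights.*

*Proof.* Raise all negative weights to $0$. This costs at most $\|w\|$, which the error term absorbs. Let $\rho=\sum_i w_i$ for the resulting weights. Applying Lemma 11 to each player makes any given cycle $C$ unanimous at a cost of at most
$$|C|\sum_t\frac{\rho(t)}{r_C(t)}+Nn.$$
By Lemma 2, this creates an equilibrium.

Let $g$ be the girth of the state graph. If $g\le\max\{100,(2n)^{2/3}\}$, take a shortest cycle. Since $r_C\ge1$, the first summand is at most $g\|w\|$.

Otherwise, take the cycle from Theorem 12. Since $|C|\le n$, the first summand is at most
$$\big(2n/\sqrt g+O(n\log^3n/g)\big)\|w\|.$$
The claim follows because $g>(2n)^{2/3}$. ∎

With real subsidies, the ceiling in Lemma 11 is unnecessary and the term $Nn$ disappears. For integer subsidies, that term is absorbed by the error term once $\|w\|\ge Nn^{2/3}$. Taking $W\ge n^{2/3}$ in Corollary 8, we obtain the following.

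**Corollary 14.** *Over all games with $n$ states, any number $N$ of players, and $\|w\|\ge Nn^{2/3}$, the supremum of $\mathsf{opt}(\mathcal G)/\|w\|$ is $(2n)^{2/3}+O(n^{1/3}\log^3n)$.*

## 6 Players, Rounding and Specifications

In this section, we examine how the answer changes with fewer players, small weights, or a non-trivial goal.

### 6.1 The Number of Players

The games of Theorem 7 have $n$ players. At the price of a logarithmic factor, $n^{2/3}$ players suffice. The idea is to give each player a block of states with harmonically decreasing weights.

**Theorem 15.** *For every integer $b\ge2$ there are games with $b^2$ players, $b^3$ states and arbitrarily large non-negative weights such that*
$$\mathsf{opt}(\mathcal G)\ge\Big(\frac{b^2}{8(1+\ln b)}-1\Big)\|w\|.$$

The proof is in Appendix A. Given $N$ and $n$, let $m=\min\{N,n^{2/3}\}$ and $b=\lfloor\sqrt m\rfloor$. Pad the game with idle players and an initial chain of states, all of weight zero. As $m$ grows, this gives a ratio of $\Omega(m/\log m)$. Proposition 3(b) and Theorem 13 give the upper bound $O(m)$ when $\|w\|\ge Nn^{2/3}$.

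### 6.2 Small Weights

The rounding term in Theorem 13 cannot be dropped.

**Proposition 16.** *For $n\ge3$, the game $\mathcal G(n,2,1)$, in which $N=\|w\|=n$, has repair cost at least $Nn/8$.*

*Proof.* Use $\kappa$, $U$, $c$ and $\lambda_t$ as in the proof of Theorem 7. If $n-c\ge n/4$, the players outside $U$ already cost $c(n-c)\ge n^2/8$.

Otherwise, more than $n/4$ states $s\in U$ have both neighbours in $U$. For such a state, $U\setminus\{s\}$ is dense, so $w_t(s)+\kappa_t(s)\ge\lambda_t$ for every player $t$. Moreover, $\lambda_t\ge1/n$ because $\mathbb Z_n$ is dense. By integrality, $\kappa_t(s)\ge1$ for all $t\ne s$. The cost is thus at least $n(n-1)/4\ge n^2/8$. ∎

### 6.3 LTL Specifications

The saving in Theorem 13 depends on the principal's freedom to choose the outcome.

**Proposition 17.** *Fix an LTL formula $\varphi$ on which two infinite words with the same first letter disagree. For all large $n$, there are one-player games with $n$ states and arbitrarily large weights for which $\mathsf{opt}(\mathcal G,\varphi)$ is finite and $\Omega(n\|w\|)$.*

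*Proof.* By $\omega$-regularity, we may take the words to be $a\alpha\beta^\omega\models\varphi$ and $a\alpha'\gamma^\omega\not\models\varphi$. From an initial state labelled $a$, let the player choose between two disjoint lassos that spell the rest of these words. Unroll the first lasso so that the arena has $n$ states and its loop has $n-O(1)$ of them.

Put weight $W$ on one state of the second loop, and $0$ elsewhere. The principal must raise the mean of the first loop to at least $W/|\gamma|$. This is possible, and costs at least $(n-O(1))W/|\gamma|$. ∎

Every other LTL formula is settled by the first letter, so on a given arena it is equivalent to $\top$ or $\bot$.

## 7 Conclusions & Related and Future Work

**Equilibrium repair vs. equilibrium design – connections with verification.** The model and its optimisation problems are due to Gutierrez et al. [8, 9], who build on the analysis of pure equilibria by Ummels and Wojtczak [12]. Later work considers taxation schemes [10] and reward machines [11], and Almagor, Avni and Kupferman [2] study repairs of games with $\omega$-regular objectives. These papers mainly address decision problems. We know of no earlier bound on the repair cost beyond the one refuted in Corollary 9 and elementary estimates such as Proposition 3.

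**Equilibrium repair vs. the cost of stability – connections with economics.** The closest results in spirit concern other classes of games. Bachrach et al. [4] show that a superadditive coalitional game with $N$ agents can be stabilised for $\sqrt N-1$ times the value of the grand coalition, and that this is asymptotically tight. Augustine et al. [3] obtain the tight fraction $1/e$ for enforcing a minimum spanning tree in a broadcast game. In our setting, the polynomial ratio arises because the principal can only add to the weights. If it could also subtract at the same price, it could erase all weights for $\|w\|$.

**Equilibrium repair vs. inverse optimisation – connections with graph algorithms.** Inverse optimisation [1] seeks the least change of weights that makes a prescribed solution optimal. Bérczi, Mendoza-Cadena and Varga [5] consider one change applied to several weight functions. Here each weight function has its own change, and the difficulty lies in choosing the solution. Our choice of detours uses a counting argument for asymmetric relations, adapted from Fineman's analysis of shortcuts in directed graphs [7, Section 3.2].

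**Future work: limited concurrency and few players.** In the ring, every player influences every move, so the transition table is exponential in $N$. At the other extreme, turn-based mean-payoff games always have equilibria [6] and need no repair. It would be interesting to determine the repair cost when a bounded number of players act at each state. The logarithmic gap in Section 6.1 also remains open.

## A Proofs

### Proof of Theorem 12

Let $V$ be the vertex set. We use throughout that every closed walk of positive length has length at least $g$.

If $\rho$ is zero, any cycle will do. Otherwise, scale $\rho$ to total weight $1$ and add $1/n^2$ to every vertex. Now $\rho(t)\ge1/n^2$ and $\rho(V)=1+1/n\le2$. It suffices to bound $\sum_t\rho(t)/r_C(t)$ by $2/\sqrt g+O(\log^3n/g)$ for these larger weights. Put
$$R=\lceil\sqrt g\,\rceil,\qquad L=\lfloor g/4\rfloor,\qquad H=\lceil1+\ln n\rceil,\qquad\Lambda=H\lceil1+4\ln(2n^2)\rceil.$$
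Since $g\ge100$, we have $L-R\ge g/16$.

For an edge $e=(a,b)$ and a vertex $t\notin\{a,b\}$, let
$$\delta_e(t)=\mathrm{dist}(a,t)+\mathrm{dist}(t,b)-1.$$
This is the number of interior vertices on a shortest detour from $a$ to $b$ through $t$. Let
$$A_\ell(e)=\{t\notin\{a,b\}:\delta_e(t)\le\ell\}.$$
For $t\in A_\ell(e)$, both $\mathrm{dist}(a,t)$ and $\mathrm{dist}(t,b)$ lie between $1$ and $\ell$. The *price* of $e$ is
$$y(e)=\sum_{t\in A_R(e)}\frac{\rho(t)}{\delta_e(t)}\ \le\ \rho(A_L(e)),$$
and the price of a walk is the sum of the prices of its edges.

A walk has *span at most $q$* if, whenever $u$ occurs strictly before $v$ on it, the graph contains a walk from $u$ to $v$ of length between $1$ and $q$. A walk of span less than $g$ repeats no vertex.

We need two lemmas. The first chooses a median vertex, and the second uses it to replace an edge by a walk of small price and small span.

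**Lemma 18.** *Let $\prec$ be an asymmetric relation on a non-empty set $S\subseteq V$. There is $t\in S$ such that $\{s\in S:s\prec t\}$ and $\{s\in S:t\prec s\}$ both have weight at most $\frac34\rho(S)$.*

*Proof.* Let $B$ be the set of those $t$ for which the first set is too heavy. If $B$ is non-empty, asymmetry gives
$$\tfrac34\rho(B)\rho(S)<\sum_{t\in B}\sum_{s\prec t}\rho(s)\rho(t)\le\tfrac12\rho(B)^2+\rho(B)\big(\rho(S)-\rho(B)\big).$$
Hence $\rho(B)<\rho(S)/2$. The same holds for the vertices whose second set is too heavy, so some vertex has neither defect. ∎

**Lemma 19.** *For every edge $e=(a,b)$ and integer $1\le k\le L-R$, one can find in polynomial time a walk $P$ from $a$ to $b$ with span at most $3k$ and $y(P)\le(\Lambda/k)\,\rho(A_L(e))$.*

*Proof.* Let $\varepsilon=\Lambda/k$. Write $s\prec t$ if $s\ne t$ and $\mathrm{dist}(s,t)\le L$. This relation is asymmetric because $2L<g$.

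We maintain a walk from $a$ to $b$, initially $e$. Each edge $f$ on it has a *depth* $h(f)$, initially $0$, and a *territory* $T(f)=A_{L-h(f)}(f)$. Call $f$ *expensive* if, for some $\ell\in\{1,\dots,R\}$,
$$\rho(A_\ell(f))>\frac{\varepsilon\ell}H\,\rho(T(f)).\tag{2}$$
While there is such an edge, take $t$ from Lemma 18 for $S=A_\ell(f)$, and replace $f$ by a shortest detour $Q$ through $t$. This detour has $\ell'=\delta_f(t)\le\ell$ interior vertices. Give each of its $\ell'+1$ edges the depth $h'=h(f)+\ell'$.

*Invariants.* We claim that the following hold throughout.

1. Every edge $f$ of the walk has $h(f)\le k$.
2. The territories of its edges are pairwise disjoint subsets of $A_L(e)$.
3. Every edge $f$ of the walk has $\rho(T(f))\le2\exp(-\varepsilon h(f)/(4H))$.

They hold initially. Consider one replacement.

By invariant 1, $\ell\le R\le L-h(f)$, so $S\subseteq T(f)$. By (2), $S$ is non-empty and $\ell<H/\varepsilon$. Since $\rho(T(f))\ge1/n^2$, invariant 3 gives $h(f)\le(4H/\varepsilon)\ln(2n^2)$. Hence $h'\le\Lambda/\varepsilon=k$, which preserves invariant 1.

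Let $f'=(u,v)$ be an edge of $Q$, and let $s\in T(f')$. The vertex $s$ is not on $Q$. Otherwise it would occur before $u$ or after $v$, giving a closed walk of positive length at most $(L-h')+\ell'\le L$. Also,
$$\delta_f(s)\le\delta_{f'}(s)+\ell'\le L-h(f),$$
so $T(f')\subseteq T(f)$. Suppose that $s$ also lies in the territory of a later edge $(u',v')$ of $Q$. Going from $u'$ to $s$, then to $v$, and along $Q$ to $u'$ gives a closed walk of positive length at most $2(L-h')+\ell'<g$. This is impossible, so invariant 2 is preserved.

If $f'$ comes before $t$ on $Q$, then every $s\in T(f')$ has $s\ne t$ and $\mathrm{dist}(s,t)\le(L-h')+\ell'\le L$, so $s\prec t$. If $f'$ comes after $t$, then likewise $t\prec s$ for every $s\in T(f')$. In either case, the choice of $t$ and (2) give
$$\rho(T(f'))\le\rho(T(f))-\tfrac14\rho(S)\le\Big(1-\frac{\varepsilon\ell}{4H}\Big)\rho(T(f)).$$
As $\ell'\le\ell$, invariant 3 is preserved.

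*Span and termination.* Each interior vertex of the current walk was created by a chain of nested replacements. By invariant 1, this chain inserts at most $k$ vertices. Given two positions on the walk, perform only the replacements in their two chains. The result has at most $2k+1\le3k$ edges and contains both positions in the same order. So the span is at most $3k<g$. The walk therefore never repeats a vertex, and there are fewer than $n$ replacements.

*Price.* At the end no edge is expensive, so every edge $f$ of the final walk satisfies
$$y(f)=\sum_{\ell=1}^{R-1}\frac{\rho(A_\ell(f))}{\ell(\ell+1)}+\frac{\rho(A_R(f))}R\le\frac{\varepsilon\rho(T(f))}H\sum_{\ell=1}^R\frac1\ell\le\varepsilon\rho(T(f)).$$
Summing over $f$ and using invariant 2 completes the proof. ∎

**Step 1: constructing $C$.** Let $x_1\cdots x_g$ be a shortest cycle, with edges $e_j=(x_j,x_{j+1})$ and indices modulo $g$. For $1\le q\le g$,
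$$\text{every walk of positive length from $x_i$ to $x_{i+q}$ has length at least $q$,}\tag{3}$$
since $g-q$ edges of the cycle close it. Applying (3) twice shows that, for $i\not\equiv j$,
$$\text{walks of positive length from $x_i$ to $x_{j+1}$ and from $x_j$ to $x_{i+1}$ have total length at least $g+2$.}\tag{4}$$
The sets $A_L(e_j)$ are pairwise disjoint, because a common vertex would give two such walks of total length at most $2L+2$.

Call $x_1,\dots,x_R$ *marked*. For $1\le j\le g$, put
$$\Delta_j=\max\{0,\min\{j-R,\ g-j\}\},\qquad k_j=\lfloor\Delta_j/8\rfloor\le g/16.$$
If $k_j=0$, let $P_j=e_j$ and $\theta_j=1$. Otherwise, let $P_j$ be the walk that Lemma 19 gives for $e_j$ and $k_j$, and let $\theta_j=\Lambda/k_j$. In both cases $y(P_j)\le\theta_j\rho(A_L(e_j))$. Let $C$ be the closed walk $P_1\cdots P_g$.

At most $R+15$ indices have $k_j=0$, and each positive value is taken by at most $16$ indices. Hence $\sum_j\theta_j\le R+15+16\Lambda H$. Now average over the $g$ choices of the vertex called $x_1$. Since the sets $A_L(e_j)$ are disjoint, some choice gives
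$$y(C)\le\frac{R+15+16\Lambda H}g\,\rho(V).\tag{5}$$
We find this choice by trying all of them.

**Step 2: $C$ is a cycle.** Each $P_j$ has span at most $3g/16$, so it repeats no vertex. Suppose that a vertex occurs on both $P_i$ and $P_j$, where $i\not\equiv j$, and is the last vertex of neither. Through this vertex there are walks of positive length from $x_i$ to $x_{j+1}$ and from $x_j$ to $x_{i+1}$, of total length at most $4\cdot3g/16<g$. This contradicts (4).

**Step 3: detours bypass few marked vertices.** Consider a walk of positive length from $u\in C$ to $v\in C$, with $\ell$ interior vertices. Say that it *skips* the vertices strictly between $u$ and $v$ along $C$. If $u=v$, these are all the other vertices of $C$. We claim that it skips at most $\ell$ marked vertices.

Suppose that it skips $\mu>\ell$ marked vertices, so that $\ell<R$. Let $x_{i+1},\dots,x_j$, with $1\le j-i\le g$, be the skipped vertices of the shortest cycle, in order. Then $u$ is on $P_i$ and is not its last vertex, while $v$ is on $P_j$ and is not its first vertex.

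If $j-i=g$, then $v$ equals or precedes $u$ on $P_i$. This gives a closed walk of positive length at most $R+3g/16<g$, which is impossible. So $j+1-i\le g$.

The span bounds give $\mathrm{dist}(x_i,u)\le3k_i\le\Delta_i$ and $\mathrm{dist}(v,x_{j+1})\le3k_j\le\Delta_j$. These also hold when $k_i=0$ or $k_j=0$, as then $u=x_i$ or $v=x_{j+1}$, respectively. By (3),
$$j+1-i\le\Delta_i+(\ell+1)+\Delta_j.$$
On the other hand, by the definition of $\Delta$, the list $x_{i+1},\dots,x_j$ has at least $\Delta_i$ entries before its first marked vertex, and at least $\Delta_j$ after its last. Hence $j-i\ge\Delta_i+\mu+\Delta_j$. Together these give $\mu\le\ell$, a contradiction.

**Step 4: small residual cycles are single detours.** Let $Z$ be a residual cycle of size less than $R$ through the state arc of $t$. It visits a node belonging to a vertex of $C$, since otherwise it would be a cycle of the original graph shorter than $g$.

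Cut $Z$ at all such nodes. Each piece is a reverse arc, the state arc of a vertex of $C$, or an *ear*. An ear runs from $u^{\rm out}$ to $v^{\rm in}$, for some $u,v\in C$, along a walk whose interior avoids $C$. It may be a single edge.

For each edge $(u,v)$ of $C$, regard both $u^{\rm out}$ and $v^{\rm in}$ as located at that edge. A reverse arc does not change the location. A state arc moves it forward past one vertex of $C$, and an ear moves it forward past exactly the vertices that the ear skips. As $Z$ is closed, it passes every vertex of $C$ the same number of times.

By Step 3, the number of marked vertices that a piece passes is at most its number of state arcs. There are $R$ marked vertices and fewer than $R$ state arcs on $Z$, so the common number of passes is zero. Thus $Z$ uses no state arc of $C$, and each of its ears joins a vertex of $C$ to its successor. Being simple, $Z$ consists of one ear between the ends of an edge $f$ of $C$, together with the reverse arc of $f$. In particular, $t\in A_R(f)$, and $\delta_f(t)$ is at most the size of $Z$.

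**Step 5: conclusion.** By Step 4, every vertex $t$ satisfies
$$\frac1{r_C(t)}\le\frac1R+\sum_{f\in C:\ t\in A_R(f)}\frac1{\delta_f(t)}.$$
Multiply by $\rho(t)$, sum over $t$, and apply (5):
$$\sum_t\frac{\rho(t)}{r_C(t)}\le\Big(1+\frac1n\Big)\Big(\frac1R+\frac{R+15+16\Lambda H}g\Big)=\frac2{\sqrt g}+O\Big(\frac{\log^3n}g\Big).$$
The construction uses shortest-path computations and at most $g^2$ applications of Lemma 19, so it runs in polynomial time. ∎

### Proof of Theorem 15

Let $n=b^3$ and $d=2b$, and let $W$ be any positive multiple of $b!$. Divide $\mathrm{Ring}(n,d)$ into $b^2$ blocks of $b$ consecutive states. Player $i$ has weights $W,W/2,\dots,W/b$ on block $i$, and $0$ elsewhere. Thus $\|w\|\le b^2W(1+\ln b)$.

Suppose that $\kappa$ creates an equilibrium, and let $U$ be a unanimous dense set given by Lemma 5. Let $c=|U|\ge b^2/2$, let $\lambda_i$ be the mean of $w_i+\kappa_i$ on $U$, and let $u_i$ be the number of states of $U$ in block $i$. Since
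$$\mathsf{cost}(\kappa)\ge c\sum_i\lambda_i-\|w\|,$$
it suffices to show that $c\sum_i\lambda_i\ge Wb^4/8$.

If $u_i<b$, then $U$ misses one of the $u_i+1$ heaviest states of block $i$. Lemma 6(a) then gives
$$\lambda_i\ge\frac W{u_i+1}.\tag{6}$$

Suppose first that $c<n/2$. At least $b^2/2$ players have $u_i\le2c/b^2<b$. For these players $u_i+1\le4c/b^2$, because $c\ge b^2/2$. By (6),
$$c\sum_i\lambda_i\ge c\cdot\frac{b^2}2\cdot\frac{Wb^2}{4c}=\frac{Wb^4}8.$$

Now suppose that $c\ge n/2$. There are two possibilities.

- If $\tau(U)\ge b$, take $b$ disjoint thin windows. Each contains a whole block, and that block has $u_i\le1<b$. By (6), at least $b$ players have $\lambda_i\ge W/2$.
- If $\tau(U)<b$, then Lemma 6(b) gives $\lambda_i\ge W/(2b)$ for all $b^2$ players.

Either way $\sum_i\lambda_i\ge Wb/2$, and hence $c\sum_i\lambda_i\ge Wb^4/4$. ∎
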